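# A Differentiable Programming Language with Higher-Order Functions and Total Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abadi and Plotkin proved that trace-based differentiation computes classical derivatives in a first-order recursive language whose predicates are continuous, and so undefined on branch boundaries. We treat a higher-order recursive language with nested differentiation and total comparisons. Its evaluator resolves ties by tracing at infinitesimally displaced arguments, and every result it returns is the classical one, with no exceptional inputs. Suppose the primitives are the field operations, exp, log, and analytic solutions of polynomial differential systems restricted to relatively compact intervals. Then the evaluator is an algorithm over exact reals, and it returns a result precisely when the classical value exists under some finite bound on recursion depth. This is adequacy for a compositional, domain-theoretic semantics. For programs without total comparisons, adequacy holds for arbitrary smooth primitives and with no such bound. With comparisons and unbounded recursion, the classical semantics is not Turing computable.

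## 1 Introduction

Automatic differentiation applies the chain rule to the operations that a program performs. Programs also take decisions, about which the chain rule says nothing. Abadi and Plotkin [1] reconciled the two for a first-order language with recursion and nested reverse-mode differentiation, proving that a trace-based operational semantics coincides with a denotational semantics drawn from real analysis. Their theorem requires continuous predicates. A comparison must then be undefined when its two sides are equal, so that even ReLU has no value at $0$.

The familiar reason for this restriction [2] is the function
$$g(z)=\mathtt{if}\ z=0\ \mathtt{then}\ 0\ \mathtt{else}\ z .$$
It is the identity, but differentiating the branch taken gives $g'(0)=0$. For differentiation as an external program transformation, such errors are confined to a null set [10, 11, 13]. Once differentiation is a language construct, they are not: $z\times g'(0)$ would be evaluated wrongly at every $z\neq0$. Mazza and Pagani [13] observe that such a construct also destroys the extensional semantics, since it distinguishes $g$ from the identity.

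We keep total comparisons and the classical derivative, and change the evaluator. If no tied comparison involves the differentiation variable, it uses ordinary reverse mode. Otherwise it runs the function again at infinitesimally displaced arguments and takes exact limits of difference quotients. Nested derivatives introduce successively smaller infinitesimals.

This raises two problems. First, the evaluator must decide signs and compute limits in several infinitesimals, using only comparisons of real numbers. Second, differentiation is no longer Scott continuous, so the domain theory of [1] does not apply.

Our contributions, collected in Theorem 6.4 and Proposition 6.7, are as follows.

1. For arbitrary smooth primitives, every result of the evaluator is the classical value of the program.
2. For the *elementary* primitives of Section 2, the evaluator is an algorithm over exact reals and is adequate for a compositional semantics in domains of ideals. On programs with bounded recursion it always halts and computes exactly the classical semantics, including whether the required derivatives exist.
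3. Without total comparisons, the evaluator computes exactly the classical semantics for arbitrary smooth primitives, continuous predicates and unbounded recursion. This extends the adequacy theorem of [1] to higher types. It also allows free variables in function definitions, which [1] excluded while conjecturing the exclusion unnecessary.
4. With comparisons and unbounded recursion, no Turing machine computes the classical semantics, even for polynomial primitives.

As in [1], reals are exact, and derivatives are defined through the Jacobian matrix of partial derivatives.

### Additional context

Cruttwell, Gallagher and Pronk [4] generalize the first-order semantics of [1] categorically. Lucatelli Nunes and Vákár [12] verify differentiation as a transformation of higher-order recursive programs, again with partial tests. The languages $\lambda_S$ [18] and Dual PCF [5] have internal derivatives and admit Lipschitz functions through interval-valued derivatives, but have no total comparison. Lexicographic differentiation [14] and branch-extended differentiation [9] supply generalized first-order information at ties. We know of no earlier adequacy theorem for a language with both total comparisons and nested classical derivatives.

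The idea of differentiating across a branch by evaluating at an infinitesimal displacement is due to Shamseddine and Berz [17]. They use the Levi-Civita field for functions built by finitely many operations from intrinsic functions and the Heaviside function. Our concern is a programming language in which the derivative construct is itself nested and occurs under recursion.

Section 4 adapts known methods of computer algebra. The construction of scales follows Richardson, Salvy, Shackell and van der Hoeven [16] and Gruntz [6]; van der Hoeven [7] treats parameters. The series are grid-based in the sense of [8], and indicial polynomials are an established tool for zero tests [3]. We give full proofs because we need iterated limits, with each limit returned as a program trace. The completeness proof uses a Plotkin-style approximation relation and the limited recursion of [1].

### Outline

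Sections 2 and 3 give the language and its operational semantics. Section 4 shows how to compute with infinitesimals. Section 5 gives the denotational semantics, Section 6 proves adequacy, and Section 7 discusses what remains open.

## 2 A higher-order language

A *signature* consists of operation symbols and predicate symbols. Each operation denotes a smooth function $\mathbb R^p\rightharpoonup\mathbb R$ with open domain; $+$ and $\times$ are always present. Each predicate denotes a partial boolean function on $\mathbb R^p$ for which the preimages of both truth values are open.

*Traces* are given by
$$C,D::=x\mid t_i\mid r\mid \mathrm{op}(C_1,\dots,C_p)\qquad(r\in\mathbb R),$$
where $x$ ranges over *differentiation variables* and $t_1,t_2,\dots$ are *probe variables*. A trace denotes a smooth function with open domain, and may be stored with sharing. We assume that each partial derivative of each operation is given by a trace defined throughout that operation's domain.

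Types, values and terms are:
$$
\begin{aligned}
T,U&::=\mathtt{real}\mid\mathtt{unit}\mid T\times U\mid T+U\mid T\to U\\
V,W,F,A&::=z\mid\lceil C\rceil\mid *\mid\langle V,W\rangle\mid\mathtt{in}_iV\mid\lambda z.M\mid\mathtt{rec}_k\,f(z).M\\
M,N&::=V\mid\mathtt{let}\ z=M\ \mathtt{in}\ N\mid V\,W\mid\pi_iV\mid\mathtt{case}\ V\ \{\mathtt{in}_iz.M_i\}_{i=0,1}\\
&\qquad\mid\mathrm{op}(\bar V)\mid\mathrm{pred}(\bar V)\mid V>0\mid W.\mathtt{rd}_A(F).
\end{aligned}
$$
Here $k\in\mathbb N\cup\{\infty\}$ bounds the depth of recursion, with $\infty+1=\infty$. Typing is the usual simple typing, with $\lceil C\rceil:\mathtt{real}$. Predicates and the total *comparison* $V>0$ have type $\mathtt{unit}+\mathtt{unit}$. The reverse derivative $W.\mathtt{rd}_A(F)$ has type $\mathtt{real}^p$ when
$$F:\mathtt{real}^p\to\mathtt{real}^q,\qquad A:\mathtt{real}^p,\qquad W:\mathtt{real}^q.$$
Function bodies may have free variables. Conditionals and equality tests are definable.

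A term is *closed* if it has no free program variables $z,f$. We identify closed values of type $\mathtt{real}^p$ with tuples of traces. A *source term* contains no traces except numerals, and a *program* is a closed source term of some type $\mathtt{real}^q$. A term is *limited* if all its recursion indices are finite, and *comparison-free* if it has no subterm $V>0$. We write $M^{(k)}$ for $M$ with each index $\infty$ replaced by $k$.

A *chain* on an open interval $J$ is a tuple of analytic functions $\varphi_1,\dots,\varphi_r$ on $J$ with
$$\varphi_i'=P_i(\varphi_1,\dots,\varphi_r)$$
for real polynomials $P_i$. Examples are $(\exp)$ on $\mathbb R$, $(\log,1/x)$ on $(0,\infty)$, $(\sin,\cos)$, and $(\mathrm{erf},e^{-x^2},x)$.

An *elementary signature* is determined by finitely many chains, including the first two examples. It has no predicate symbols. Its operations are:

- $+$, $\times$, reciprocal, $\exp$ and $\log$, on their full domains;
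- the restriction of each chain member to each bounded interval $(a,b)$ with $[a,b]\subset J$.

Given the corresponding chains, roots and $\arctan$ are definable without recursion, and sine and cosine on all of $\mathbb R$ are definable by recursive range reduction. A *real algorithm* may perform exact arithmetic and comparisons and evaluate chain members. It has the coefficients of the $P_i$ and the endpoints of the intervals $J$ as constants.

## 3 Operational semantics

We first say what it means for the probe variables to be infinitesimal. A property of the empty tuple holds *eventually* if it holds. A property $P(t,s)$ of $(t,s)\in\mathbb R^n\times\mathbb R$ holds *eventually* if, for eventually all $t$, there is $\delta>0$ such that $P(t,s)$ holds whenever $0<s<\delta$. This defines a proper filter on each $\mathbb R^n$. Adding a final variable on which a property does not depend does not change whether it holds eventually.

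We fix a partial function $\mathrm{slope}$ from traces in $t_1,\dots,t_{n+1}$ to traces in $t_1,\dots,t_n$, for each $n$. We require that $\mathrm{slope}(D)=L$ imply
$$\lim_{s\to0^+}D(t,s)/s=L(t)\quad\text{for eventually all }t .$$
The nowhere-defined function is allowed. The signature, with this function, is *tame* if it has no predicate symbols and:

- **(T1)** every eventually defined trace in probe variables is eventually positive, eventually negative, or eventually zero;
- **(T2)** if $D$ is eventually defined and the limit above eventually exists in $\mathbb R$, then $\mathrm{slope}(D)$ is defined.

A *world* $w=(n,\rho)$ consists of a *level* $n$ and a finite map $\rho$ from differentiation variables to eventually defined traces in $t_1,\dots,t_n$. We write $C\rho$ for substitution. A term is *valid* at $w$ if, for each trace $C$ in it, $C\rho$ is an eventually defined trace in $t_1,\dots,t_n$.

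Evaluation has the form
$$w\vdash M\leadsto V;X,$$
where $M$ is closed and valid at $w$. The set $X\subseteq\operatorname{dom}\rho$ records the variables on which a tie depended.

Let $\mapsto$ consist of the usual call-by-value contractions for $\lambda$, projections and cases, together with
$$(\mathtt{rec}_{k+1}f(z).M)\,V\mapsto M[\mathtt{rec}_kf(z).M/f,\ V/z].$$
An application of $\mathtt{rec}_0$ has no contraction. Omitting the fixed world, the structural rules are
$$\frac{}{V\leadsto V;\emptyset}\qquad
\frac{M\leadsto V;X\quad N[V/z]\leadsto V';X'}{\mathtt{let}\ z=M\ \mathtt{in}\ N\leadsto V';X\cup X'}\qquad
\frac{M\mapsto N\quad N\leadsto V;X}{M\leadsto V;X}.$$

The rules for primitives are:

- $\mathrm{op}(\lceil C_1\rceil,\dots,\lceil C_p\rceil)\leadsto\lceil\mathrm{op}(\bar C)\rceil;\emptyset$ if $\mathrm{op}(\bar C)\rho$ is eventually defined.
- $\mathrm{pred}(\lceil C_1\rceil,\dots,\lceil C_p\rceil)\leadsto b;\emptyset$ if the predicate eventually has the truth value $b$ at $\bar C\rho$.
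- $\lceil C\rceil>0$ evaluates to $\mathtt{true};\emptyset$ if $C\rho$ is eventually positive, and to $\mathtt{false};\emptyset$ if it is eventually negative. If $C\rho$ is eventually zero, it evaluates to $\mathtt{false};\mathrm{var}(C)$, where $\mathrm{var}$ collects differentiation variables.

To evaluate $W.\mathtt{rd}_A(F)$, let $x=(x_1,\dots,x_p)$ be the first $p$ differentiation variables outside $\operatorname{dom}\rho$. Both rules for this construct have the premise
$$(n,\rho[x\mapsto A\rho])\vdash F\,x\leadsto C;X. \tag{1}$$

**Regular rule.** If no $x_j$ belongs to $X$, the result is $R;X$. Here $R$ is obtained by the ordinary reverse sweep over $C$, followed by substitution of $A$ for $x$. By the chain rule, $R$ is defined wherever $W$, $A$ and $C[A/x]$ are, and there
$$R_j=W\cdot\frac{\partial C}{\partial x_j}\Big|_{x=A}.$$

**Singular rule.** If some $x_j$ belongs to $X$, then for every $j\le p$ and $\sigma=\pm1$ we require
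$$(n+1,\rho)\vdash F(A+\sigma t_{n+1}\mathbf e_j)\leadsto C^{j\sigma};X^{j\sigma}, \tag{2}$$
where $\mathbf e_j$ is the $j$th unit vector. Componentwise, put
$$L^{j\sigma}=\mathrm{slope}\big(\sigma\,(C^{j\sigma}-C[A/x])\rho\big).$$
If all these slopes are defined and $L^{j,1}=L^{j,-1}$ eventually for each $j$, the result is
$$(W\cdot L^{j,1})_{j\le p}\ ;\ \mathrm{var}(F,A).$$

Evaluation is deterministic and preserves types. For a program $M$, we write $M\Downarrow v$ if $(0,\emptyset)\vdash M\leadsto V;\emptyset$ and the tuple of traces $V$ has value $v$.

For example, differentiating $g$ at $0$ meets a tie. The runs (2) return $t_1$ and $-t_1$, both slopes are $1$, and the answer is $1$. For a nested example, let
$$f(x,y)=\mathtt{if}\ x^2+y^2>0\ \mathtt{then}\ xy\,\frac{x^2-y^2}{x^2+y^2}\ \mathtt{else}\ 0 .$$
The rules give $\partial_x\partial_yf(0,0)=1$ and $\partial_y\partial_xf(0,0)=-1$, which are the classical values. Differentiation by branches gives $0$ for both.

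On comparison-free programs every set $X$ is empty. The singular rule is then never used, the level stays at $0$, and we have the strategy of [1]: trace, then differentiate the trace.

## 4 Mathematical preliminaries

We prove that elementary signatures are tame, and that the side conditions of Section 3 can be decided. Throughout this section the signature is elementary.

### 4.1 Series and a Zero Test

The *height* of a nonzero $\alpha\in\mathbb R^m$ is the index of its last nonzero coordinate. Order $\mathbb R^m$ by declaring $\alpha>0$ when that coordinate is positive.

Let $H_m$ be the field of formal series $\sum c_\alpha b^\alpha$ with real coefficients and well-ordered support, where $b^\alpha=b_1^{\alpha_1}\cdots b_m^{\alpha_m}$. Series with positive support can be substituted into any formal power series [15]. The *leading term* of a nonzero series is the term of least exponent. A series is *bounded* if it has no negative exponent. If $f$ is bounded and its constant term $c$ lies in the interval of a chain member $\varphi$, set
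$$\varphi(f)=\sum_j\varphi^{(j)}(c)\,(f-c)^j/j! .$$

An *expression* is built from reals and real powers $b_i^\lambda$ by sums, products, inverses of nonzero series, and such applications of chain members. It denotes an element of $H_m$.

For $m\ge1$ we can also write $f=\sum_\lambda f_\lambda b_m^\lambda$ with $f_\lambda\in H_{m-1}$. The *order* of $f\ne0$ is the least $\lambda$ with $f_\lambda\ne0$. Its *truncation at* $\kappa$ is the part with $\lambda\le\kappa$.

**Lemma 4.1.** *There are real algorithms which, given an expression $f$ in $b_1,\dots,b_m$:*

1. *for $m\ge1$, compute any truncation of $f$, as a finite sum whose coefficients are expressions in $b_1,\dots,b_{m-1}$;*
2. *decide whether $f=0$, and otherwise find its leading term.*

*Proof.* We use induction on $m$. For $m=0$, expressions are real numbers. For $m\geq1$, the induction hypothesis lets us discard zero coefficients.

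(1) We use induction on the expression. Constants, powers and sums are immediate. Truncating at $0$ gives a lower bound on the order, and such bounds tell us how far to truncate the factors of a product.

For $1/f$, truncate $f\neq 0$ at $0,1,2,\dots$ until a first nonzero term $f_\lambda b_m^\lambda$ appears. Then $f=f_\lambda b_m^\lambda(1+u)$ and
$$1/f=f_\lambda^{-1}b_m^{-\lambda}\sum_j(-u)^j .$$
For $\varphi(f)$, write $f=f_0+u$. The coefficient $f_0$ is bounded and has the same constant term as $f$, and
$$\varphi(f)=\sum_j\varphi^{(j)}(f_0)\,u^j/j! .$$
Each $\varphi^{(j)}$ is a polynomial in the members of its chain, so these coefficients are expressions.

In both cases $u$ contains only positive powers of $b_m$. We may replace it by a sufficiently long truncation, and then only finitely many $j$ contribute.

(2) Let $\theta$ be the derivation $\sum f_\lambda b_m^\lambda\mapsto\sum\lambda f_\lambda b_m^\lambda$. List the subexpressions of $f$ as $y_1=f,y_2,\dots$. For each $\varphi(g)$ in the list, add all members of its chain applied to $g$, and the coefficients of the chain's polynomials. For each $b_m^\lambda$, add $\lambda$. The rules for differentiating sums, products, inverses and chain members then give integer polynomials $Q_i$ with $\theta y_i=Q_i(y)$.

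Let $\Delta$ be the derivation of $\mathbb Q[Y]$ with $\Delta Y_i=Q_i$. By Hilbert's basis theorem, some $\Delta^rY_1$ with $r\geq1$ lies in the ideal generated by $Y_1,\dots,\Delta^{r-1}Y_1$. Find such a relation by enumeration. Substituting $y$ gives expressions $a_i$ with
$$\sum_{i=0}^ra_i\,\theta^if=0,\qquad a_r=1 .$$

Let $\mu$ be the least order of a nonzero $a_i$. Since $\mu\le0$, truncations at $0$ determine $\mu$ and the nonzero polynomial
$$\chi(Z)=\sum_i(a_i)_\mu Z^i\in H_{m-1}[Z].$$
If $f\ne0$ has order $\lambda$, the coefficient of $b_m^{\mu+\lambda}$ in the differential equation is $\chi(\lambda)f_\lambda$. Hence $\chi(\lambda)=0$.

Let $\delta$ be the least leading exponent of a nonzero coefficient of $\chi$. Extracting the coefficient of $b^\delta$ gives a computable nonzero real polynomial, which also vanishes at $\lambda$. Compute a bound $\kappa$ on its real roots. Then $f=0$ exactly when its truncation at $\kappa$ vanishes. Otherwise the first nonzero coefficient of that truncation gives the leading term of $f$, by induction. ∎

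### 4.2 Scales

Fix a level $n\ge1$. Unless stated otherwise, limits and the symbols $o$ and $\sim$ refer to the filter "eventually".

A *scale* is a list of eventually positive functions $b_1,\dots,b_m$ of $t$ with $b_i\to0$ and $\log b_i=o(\log b_{i+1})$. If $\alpha$ has height $h$, then $\log b^\alpha\sim\alpha_h\log b_h$. In particular $b^\alpha\to0$ when $\alpha>0$.

**Lemma 4.2.** *An expression evaluated on a scale is eventually defined. It is eventually zero if its series is zero, and is otherwise asymptotic to its leading term.*

*Proof.* Call a series *convergent* if it has the form
$$b^\beta G(b^{\alpha^1},\dots,b^{\alpha^k}),$$
with all $\alpha^i>0$ and $G$ a power series converging near $0$. On a scale, such a series eventually converges absolutely, and its sum is given by this formula. The convergent series form a ring: to add two of them, factor out the smaller $b^\beta$. Summation respects the ring operations.

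Suppose a convergent $f$ has leading term $cb^\gamma$. The set
$$S=\Big\{\nu\in\mathbb N^k:\beta+\sum_i\nu_i\alpha^i>\gamma\Big\}$$
is upward closed, so by Dickson's lemma it has finitely many minimal elements. The terms of $G$ outside $S$ contribute exactly $cb^\gamma$. Group each remaining term under one minimal element below it. This gives
$$f=cb^\gamma(1+u),$$
where $u$ is a convergent power series without constant term in finitely many monomials of positive exponent.

It follows that $f\sim cb^\gamma$, and that $1/f$ is convergent with the expected sum. If $f$ is bounded with constant term $c_0$, apply the same factorization to $f-c_0$, unless that is zero. It shows that $f-c_0$ has the same form as $u$. Composing with the Taylor series of $\varphi$ shows that $\varphi(f)$ is convergent with the expected sum. The lemma follows by induction on expressions. ∎

Consequently, if an expression $g$ has a nonzero leading exponent $\alpha$ of height $h$, then eventually
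$$|g|\ \text{ lies between }\ b_h^{\alpha_h/2}\ \text{ and }\ b_h^{2\alpha_h}. \tag{3}$$

If the $b_i$ are traces, every expression can be converted into a trace that is eventually equal to it. Replace $b_i^\lambda$ by $\exp(\lambda\log b_i)$, and restrict each chain member to a small interval around the constant term of its argument.

### 4.3 Signs and Slopes

**Theorem 4.3.** *Every elementary signature is tame for a slope function computed by a real algorithm. Real algorithms decide whether a trace in probe variables is eventually defined and, if it is, find its eventual sign and decide whether its slope is defined.*

*Proof.* At level $0$ we simply evaluate, so let $n\ge1$. Write $\log_l$ for the $l$-fold logarithm. We maintain a scale of traces containing $t_1,\dots,t_n$. Each element is marked as a *root* or an *exponential*, subject to three invariants:

- **(I1)** For each exponential $b_i$, we have an expression eventually equal to $\log b_i$.
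- **(I2)** For each root $b_i$, we have $1/b_j=o(\log_l(1/b_i))$ for all $j<i$ and $l\ge0$.
- **(I3)** A distinguished root $b_d$ equals $1/\log_l(1/t_n)$ for some $l$, and the traces $b_1,\dots,b_{d-1}$ do not contain $t_n$.

Initially the scale is $t_1,\dots,t_n$, all roots, with $d=n$. The definition of the filter gives (I2). Inserting further elements leaves existing expressions and their values unchanged.

We need one operation on expressions. Suppose the leading exponent of $g$ is zero or has height below $d$. Let $g^\circ$ be the coefficient of $b_d^0\cdots b_m^0$, computed by repeated truncation. It is an expression in $b_1,\dots,b_{d-1}$ with the same leading term as $g$. Every exponent of $g$ is at least the leading one, so $g-g^\circ$ is zero or has a positive leading exponent of height at least $d$.

*Extension A.* Given a root $b_i$, insert $b'=1/\log(1/b_i)$ immediately before it. Mark $b'$ as a root and $b_i$ as an exponential, with $\log b_i=-1/b'$. If $i=d$, make $b'$ the distinguished root.

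We have $\log b'=o(\log b_i)$, and (I2) for $b_i$ gives $\log b_j=o(\log b')$ for $j<i$. So the list is a scale. Condition (I2) for $b'$ follows from that for $b_i$, and it persists for later roots because $1/b'\le1/b_i$. Conditions (I1) and (I3) are immediate.

*Extension B.* Let $g$ have a negative leading exponent $\alpha$ of height $h$. Suppose that $g/\log b_i$ has no finite nonzero limit for any exponential $b_i$. If $h<d$, suppose also that $g$ involves only $b_1,\dots,b_{d-1}$. We insert the exponential $b'=\exp(-|g|)$, whose position is determined as follows.

- For an exponential $b_i$, the quantity $|g/\log b_i|$ tends to $0$ or to $\infty$, and its leading term tells us which.
- For a root $b_i$ with $i\le h$, (3) gives $|g|\ge b_i^{\alpha_h/2}$. Hence $\log b_i=o(g)$, and $b'$ follows $b_i$.
- For a root $b_i$ with $i>h$, (3) and (I2) give $|g|\le(\log_{l+2}(1/b_i))^{2|\alpha_h|}$ for each $l$. Hence $1/b'=o(\log_l(1/b_i))$ for each $l$. So $b'$ precedes $b_i$, and (I2) is preserved.

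Condition (I1) holds because $\log b'=\pm g$. For (I3), either $b'$ follows $b_d$, or $h<d$ and $b'$ does not contain $t_n$.

*Signs.* We process a trace from the leaves upward, producing for each subtrace an expression eventually equal to it. Lemmas 4.1 and 4.2 then give its eventual sign. Variables, numerals, sums and products are immediate.

The domain of each remaining operation is described by sign conditions on its argument $g$. We can therefore decide whether the operation is eventually defined or eventually undefined. In the latter case the whole trace is eventually undefined. In the former we continue as follows.

- A reciprocal is already an expression.
- For a restriction of $\varphi$ to $(a,b)$, the series $g$ is bounded with constant term in $[a,b]\subset J$. So $\varphi(g)$ is an expression.
- For $\log g$, let $cb^\alpha$ be the leading term of $g$, so $c>0$. Use
$$\log g=\log c+\sum_i\alpha_i\log b_i+\log\big(g/(cb^\alpha)\big).$$
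The last summand is an expression. Extension A supplies $\log b_i$ for any root that needs it.
- For $\exp g$ with $g$ bounded, we already have an expression. Suppose $g$ is unbounded. If $g/\log b_i\to\lambda\in\mathbb R\setminus\{0\}$ for an exponential $b_i$, write
$$\exp g=b_i^\lambda\exp(g-\lambda\log b_i)$$
and continue with the new exponent. That exponent is $o(\log b_i)$, so any further such step uses a smaller index, and the process stops. If the final exponent $g$ is still unbounded and its leading exponent has height at least $d$, apply Extension B to $g$. If the height is below $d$, write $\exp g=\exp(g^\circ)\exp(g-g^\circ)$ and apply Extension B to $g^\circ$; the second factor has a bounded exponent.

This proves (T1) and the claims about definedness and signs.

*Slopes.* Given an eventually defined trace $D$ in $t_1,\dots,t_n$, find an expression $g$ for $D/t_n$. If $g=0$, return $0$.

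Consider any expression $u$ whose leading exponent $\alpha$ has height $h\ge d$. By (3), eventually $|u|\le b_d^{\alpha_h/2}$ if $\alpha_h>0$, and $|u|\ge b_d^{\alpha_h/2}$ if $\alpha_h<0$. Now $b_d=1/\log_l(1/t_n)$. So, for eventually all fixed $(t_1,\dots,t_{n-1})$, the function $|u|$ tends to $0$ or to $\infty$, respectively, as $t_n\to0^+$.

If the leading exponent of $g$ has height at least $d$, we accordingly return $0$ or report that there is no slope. Otherwise, the same observation applied to $g-g^\circ$ shows that the required limit is $g^\circ$. By (I3), the trace of $g^\circ$ does not contain $t_n$, and we return it. This proves (T2). ∎

## 5 Denotational semantics

For $f:\mathbb R^p\rightharpoonup\mathbb R^q$, define
$$\mathrm d^r(f)(a,y)=\big(y\cdot\partial_jf(a)\big)_{j\le p}.$$
This is defined exactly when $f(a)$ is defined and, for each $j$, the value $f(a+s\mathbf e_j)$ is defined for all small $|s|$ and the two-sided partial derivative exists. Whenever $f$ is Fréchet differentiable at $a$, it is the transposed derivative applied to $y$.

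The operator $\mathrm d^r$ is monotone for graph inclusion, but it is not Scott continuous. The identity on $\mathbb R$ is the union of its restrictions to $\{0\}\cup\{x:|x|>1/k\}$. Each restriction is definable using comparisons, and none has a derivative at $0$.

We therefore begin with a *classical semantics* using monotone maps. Interpret $\mathtt{real}$ as the discretely ordered set $\mathbb R$, and interpret unit, products and sums as usual. Let $[\![T\to U]\!]$ consist of all monotone maps $[\![T]\!]\to[\![U]\!]_\bot$, ordered pointwise. Every type denotes a directed-complete partial order (dcpo).

A source term $\Gamma\vdash M:T$ denotes a monotone map $[\![M]\!]:[\![\Gamma]\!]\to[\![T]\!]_\bot$, by the standard call-by-value clauses. Comparisons are total, and $\mathtt{rd}$ denotes $\mathrm d^r$. For recursion, put
$$\Phi_\delta(\phi)=\lambda a.\,[\![M]\!]\,\delta[\phi/f,a/z].$$
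Then $\mathtt{rec}_kf(z).M$ denotes $\Phi_\delta^k(\bot)$ for finite $k$, and the least fixed point of $\Phi_\delta$ for $k=\infty$. That fixed point is reached by transfinite iteration and is monotone in $\delta$. The substitution lemma holds, and $\mapsto$ preserves denotations.

On the language of [1], with vector-valued operations split into components, this is the semantics given there. Indeed, their continuity results show that all denotations are smooth and that each fixed point is reached after $\omega$ steps.

We recover Scott continuity by ideal completion. The maps $[\![M^{(k)}]\!]$ increase with $k$ and lie below $[\![M]\!]$. The *ideal semantics* of $M$ is
$$\langle\!\langle M\rangle\!\rangle=\{u:u\le[\![M^{(k)}]\!]\text{ for some }k\},$$
an element of the dcpo of ideals of monotone maps $[\![\Gamma]\!]\to[\![T]\!]_\bot$.

This semantics is compositional. Each construct other than $\mathtt{rec}_\infty$ acts monotonically on classical denotations, and acts on ideals by the continuous extension of that action. The ideal of $\mathtt{rec}_\infty f(z).M$ is generated by the maps $[\![\mathtt{rec}_jf(z).M^{(k)}]\!]$ for $j,k\in\mathbb N$. It is thus the ordinary least fixed point of the continuous unfolding operator determined by $\langle\!\langle M\rangle\!\rangle$.

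For a program, we identify ideals of the flat domain $\mathbb R^q_\bot$ with its elements. Then
$$\langle\!\langle M\rangle\!\rangle=v\iff[\![M^{(k)}]\!]=v\text{ for some }k\qquad(v\in\mathbb R^q).$$
Neither semantics mentions traces or infinitesimals.

To interpret terms arising during evaluation, let $\gamma$ assign reals to the differentiation variables. We write $M[t,\gamma]$ for the source term obtained by replacing each trace in $M$ by its value at $(t,\gamma)$, when all these values exist. For $w=(n,\rho)$, we write $[\![M]\!]_w$ for the function $t\mapsto[\![M[t,\rho(t)]]\!]$.

## 6 Adequacy

### 6.1 Operational Correctness

Fix $w=(n,\rho)$. Say that a property of $(t,\gamma)$ holds *locally, fixing $X$*, if for eventually all $t$ it holds for every $\gamma$ that is sufficiently near $\rho(t)$ and agrees with $\rho(t)$ on $X$. Two such properties hold together locally, fixing the union of their sets. Traces have open domains, so the traces of a valid term are defined locally, fixing $\emptyset$.

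**Theorem 6.1 (Operational correctness).** *In any signature, let $M$ be closed and valid at $w$, and suppose $w\vdash M\leadsto V;X$. Then $V$ is valid at $w$, and*
$$[\![M[t,\gamma]]\!]=[\![V[t,\gamma]]\!]$$
*holds locally, fixing $X$. In particular, $[\![M]\!]_w=[\![V]\!]_w$ eventually.*

*Proof.* We use induction on the derivation. The structural rules follow from the substitution lemma and the invariance of denotations under $\mapsto$. Operations have open domains. Predicates, and comparisons without a tie, are locally constant. A tied comparison is unchanged when the variables of its trace are held fixed.

For the regular rule, apply the induction hypothesis to (1). Since no $x_j$ belongs to $X$, for eventually all $t$ there are open neighbourhoods $O$ of $\rho(t)$ and $O'$ of $A(t,\rho(t))$ such that
$$[\![F[t,\gamma]]\!](a)=C(t,\gamma,a)$$
for all $a\in O'$ and all $\gamma\in O$ agreeing with $\rho(t)$ on $X$. Shrink $O$ so that $A(t,\gamma)\in O'$ and $W(t,\gamma)$ is defined. The two functions of $a$ then have the same derivative at $A(t,\gamma)$, and the reverse sweep computes it. The result is valid because $W$, $A$ and $C[A/x]$ are.

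For the singular rule, put $f_t=[\![F]\!]_w(t)$ and $a_t=A\rho(t)$. Apply the induction hypothesis to (1) and (2). For eventually all $t$, and all sufficiently small $s>0$,
$$f_t(a_t)=(C[A/x]\rho)(t),\qquad f_t(a_t+\sigma s\mathbf e_j)=(C^{j\sigma}\rho)(t,s).$$
By the specification of $\mathrm{slope}$, the two one-sided $j$th partial derivatives of $f_t$ at $a_t$ are $L^{j,1}(t)$ and $L^{j,-1}(t)$. The rule requires them to agree, so $\partial_jf_t(a_t)=L^{j,1}(t)$.

If $\gamma$ agrees with $\rho(t)$ on $\mathrm{var}(F,A)$, then $F[t,\gamma]$ and $A[t,\gamma]$ still denote $f_t$ and $a_t$. The term therefore denotes $(W(t,\gamma)\cdot L^{j,1}(t))_j$, as required. The slopes are eventually defined, so the result is valid. ∎

### 6.2 Operational Completeness

We treat two settings together. In each, all terms and worlds are restricted as stated:

- **(a)** any signature, comparison-free terms, and worlds of level $0$;
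- **(b)** a tame signature, limited terms, and all worlds.

A world $(n',\rho')$ *extends* $(n,\rho)$ if $n'\ge n$ and $\rho'\supseteq\rho$. A *family* at level $n$ is an eventually defined function of $t\in\mathbb R^n$; we also regard it as a family at every higher level. Families need not be measurable or continuous.

We define a relation $d\lhd_wV$ between families in $[\![T]\!]$ and closed values of type $T$ valid at $w$. Simultaneously we define $d\lhd^*_wM$ for families in $[\![T]\!]_\bot$ and terms.

- At $\mathtt{real}$, $d\lhd_wV$ means that $d=[\![V]\!]_w$ eventually. At $\mathtt{unit}$ it always holds.
- Pairs are related componentwise.
- $d\lhd_w\mathtt{in}_iV$ means that eventually $d=\mathtt{in}_id'$, for some $d'\lhd_wV$.
- At function types, $d\lhd_wV$ means that $d\le[\![V]\!]_w$ eventually, and that $d(e)\lhd^*_{w'}V\,W$ whenever $w'$ extends $w$ and $e\lhd_{w'}W$.
- $d\lhd^*_wM$ means that, if eventually $d\ne\bot$, then $w\vdash M\leadsto V;X$ for some $V,X$ with $d\lhd_wV$.

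By induction on types, $d\lhd_wV$ persists under extension of $w$ and implies that $d\le[\![V]\!]_w$ eventually.

**Lemma 6.2.** *In either setting, let $\Gamma\vdash M:T$ be a source term. Let $\delta$ assign families, and $\eta$ closed values, to the variables of $\Gamma$, with $\delta(z)\lhd_w\eta(z)$ for each $z$. Then $[\![M]\!]\delta\lhd^*_wM\eta$. If $M$ is a value, then $[\![M]\!]\delta\lhd_wM\eta$.*

*Proof.* We use induction on $M$, for all $w$, $\delta$ and $\eta$. Variables, numerals, constructors, projections, cases and applications follow directly from the definition. If a $\mathtt{let}$ is eventually defined, so is its first subterm. We evaluate that subterm and extend $\delta$ and $\eta$ by the related results.

For an operation, eventual definedness of the denotation is exactly the side condition of the rule. Predicates occur only in setting (a), where the same is true. Comparisons occur only in setting (b), where (T1) ensures that a rule applies and returns the eventual truth value.

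For $\lambda$ and $\mathtt{rec}$, the required inequality follows from monotonicity, since $\delta\le[\![\eta]\!]_w$ eventually. The application clause for $\lambda$ is the induction hypothesis at $w'$. For $\mathtt{rec}_k$ with $k$ finite, use a subsidiary induction on $k$; the application clause is vacuous at $k=0$.

The index $\infty$ occurs only in setting (a), where families are single elements. There, each set $\{d:d\lhd_wV\}$ is closed under directed suprema, by induction on the type. For the function case, suppose $(\bigvee_id_i)(e)$ is defined. The defined $d_i(e)$ form a directed set with that supremum. By determinacy they are all related to the same result of $V\,W$, and hence so is their supremum.

Transfinite induction now shows that every iterate of $\Phi_\delta$ is related to $(\mathtt{rec}_\infty f(z).N)\eta$, where $N$ is the body. Successor steps use the induction hypothesis for $N$, and limit steps use the closure property. Hence the least fixed point is related to it too.

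It remains to treat differentiation. After substitution we have
$$f\lhd_wF,\qquad a\lhd_wA,\qquad y\lhd_wW,$$
and we may assume that $\mathrm d^r(f)(a,y)$ is eventually defined. In particular, $f(a)$ is eventually defined. At $w'=(n,\rho[x\mapsto A\rho])$ we have $a\lhd_{w'}x$. So premise (1) has a derivation, and $C[A/x]\rho=f(a)$ eventually.

If no $x_j$ belongs to $X$, the regular rule applies. This always happens in setting (a). Otherwise we are in setting (b), and
$$a+\sigma t_{n+1}\mathbf e_j\ \lhd_{(n+1,\rho)}\ A+\sigma t_{n+1}\mathbf e_j .$$
The existence of the partial derivatives implies that $f(a+\sigma t_{n+1}\mathbf e_j)$ is eventually defined at level $n+1$. Hence each premise (2) has a derivation, with $C^{j\sigma}\rho$ eventually equal to that value. The limits defining $L^{j\sigma}$ therefore eventually exist and equal $\partial_jf(a)$. By (T2) the slopes are defined, and they agree for the two signs. So the singular rule applies.

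In either case, let $V$ be the result. Monotonicity and Theorem 6.1 give, eventually,
$$\mathrm d^r(f)(a,y)\le[\![W.\mathtt{rd}_A(F)]\!]_w=[\![V]\!]_w .$$
The left side is defined and the order is flat, so equality holds. Thus $\mathrm d^r(f)(a,y)\lhd_wV$. ∎

**Lemma 6.3 (Unwinding).** *Let $M$ be closed, valid at $w$, and of type $\mathtt{real}^q$. Then $w\vdash M\leadsto V;X$ if and only if $w\vdash M^{(k)}\leadsto V;X$ for some $k$.*

*Proof.* Write $N'\sqsubseteq_lN$ if $N'$ is obtained by replacing each index $\infty$ in $N$ by a finite index at least $l$, not necessarily the same one throughout. This relation is preserved by substitution. It leaves all traces, and so all side conditions and variable sets, unchanged. Induction on derivations gives two facts.

- If $N'\sqsubseteq_0N$ and $N'\leadsto V';X$, then $N\leadsto V;X$ with $V'\sqsubseteq_0V$.
- If $N\leadsto V;X$ has a derivation with $h$ rule instances and $N'\sqsubseteq_{l+h}N$, then $N'\leadsto V';X$ with $V'\sqsubseteq_lV$. Here we use that each rule instance lowers an index by at most one.

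On tuples of traces, $\sqsubseteq_l$ is equality. ∎

**Theorem 6.4 (Adequacy).** *Let $M$ be a program of type $\mathtt{real}^q$, and let $v\in\mathbb R^q$.*

1. *In any signature, $M\Downarrow v$ implies $\langle\!\langle M\rangle\!\rangle=[\![M]\!]=v$.*
2. *If $M$ is comparison-free, or if the signature is tame and $M$ is limited, then*
$$M\Downarrow v\iff[\![M]\!]=v .$$
3. *If the signature is tame, or if $M$ is comparison-free, then*
$$M\Downarrow v\iff\langle\!\langle M\rangle\!\rangle=v .$$
4. *Elementary signatures are tame, and for them evaluation is a real algorithm. It halts on every limited program, either returning its classical value or correctly reporting that there is none.*

*Proof.* (1) By Lemma 6.3, $M^{(k)}\Downarrow v$ for some $k$. Apply Theorem 6.1 to $M$ and to $M^{(k)}$.

(2) One direction is (1). The other is Lemma 6.2 at the world $(0,\emptyset)$.

(3) One direction is (1). If $\langle\!\langle M\rangle\!\rangle=v$, then $[\![M^{(k)}]\!]=v$ for some $k$. Part (2) gives $M^{(k)}\Downarrow v$, and Lemma 6.3 gives $M\Downarrow v$.

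(4) Theorem 4.3 gives tameness and decides all side conditions. So the rules define a deterministic real algorithm, which reports failure when no rule applies.

For halting we use Tait's method on limited terms. Call every valid real or unit value *good* at $w$, and extend this componentwise to pairs and injections. Call a function value $V$ good at $w$ if, for every extension $w'$ and every $W$ good at $w'$, the algorithm halts on $V\,W$ at $w'$, either failing or returning a good value.

Induction on limited source terms, with a subsidiary induction on $k$ for $\mathtt{rec}_k$, shows that the algorithm halts in this way on every instance by good values, and that instances of values are good. The only nonstandard case is $\mathtt{rd}$. It makes at most $2p+1$ calls of a good function on real tuples, in extensions of $w$, and then performs terminating calculations on traces. Finally, by (2), failure on a limited program occurs exactly when there is no classical value. ∎

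### 6.3 Consequences and Limits

Compositionality and part (3) give the extensionality that differentiation by branches lacks.

**Corollary 6.5.** *In a tame signature, source terms with the same ideal semantics are interchangeable in every program. This applies in particular to limited terms with the same classical denotation, such as $g$ and $\lambda z.z$.*

For functions that do not themselves use $\mathtt{rd}$, the usual almost-everywhere guarantee survives as a guarantee of termination. By Theorem 6.4(1), answers returned on the exceptional set are correct as well.

**Corollary 6.6.** *In an elementary signature, let $F:\mathtt{real}^p\to\mathtt{real}^q$ be a closed source value not containing $\mathtt{rd}$. For almost every $a$ at which $F\,a$ returns a value, $y.\mathtt{rd}_a(F)$ returns $\mathrm d^r([\![F]\!])(a,y)$ for every $y$.*

*Proof.* Only countably many traces in $x$ can be built from the numerals and operations of $F$. Each is analytic on its open domain. So the points at which one of them vanishes, without vanishing on a neighbourhood, form a null set. Let $a$ lie outside it, and suppose $F\,a$ returns a value.

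Evaluating $F\,x$ at $(0,x\mapsto a)$ takes the same steps as evaluating $F\,a$. By Lemma 6.3, $F^{(k)}x\leadsto C;X$ at this world for some $k$. Every side condition of this finite derivation persists near $a$, including the ties, by the choice of $a$. Theorem 6.1 then gives $[\![F^{(k)}]\!]=C$ near $a$. Hence $\langle\!\langle y.\mathtt{rd}_a(F)\rangle\!\rangle$ is defined, and Theorem 6.4 applies. ∎

The ideal semantics can be strictly less defined than the classical one. Some such gap is unavoidable, and ours is the least possible among evaluators that satisfy unwinding.

**Proposition 6.7.**

1. *Let the only operations be $+$ and $\times$. No Turing machine computes $[\![M]\!]$ for all programs $M$ with rational numerals for which it is defined.*
2. *In a tame signature, consider any evaluator whose results agree with $[\![-]\!]$, and which obtains each of its results on $M$ also on some $M^{(k)}$. Every result it returns is returned by $\Downarrow$.*

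*Proof.* (1) Given a counter machine $e$, define $F_e$ as follows. At $z=0$, return $0$. Otherwise, count up to the least integer $N$ with $Nz^2\ge1$, and simulate $e$ for $N$ steps. Return $z$ if it has halted, and $0$ if not. This is expressible using recursion and comparisons.

If $e$ halts, then $[\![F_e]\!]$ is the identity near $0$. Otherwise it is identically zero. So $[\![1.\mathtt{rd}_0(F_e)]\!]$ is always defined, and its value decides whether $e$ halts.

(2) If that evaluator returns $v$ on $M$, then $[\![M^{(k)}]\!]=v$ for some $k$. Apply Theorem 6.4(3). ∎

## 7 Discussion

Continuity of predicates is not needed for an adequate, extensional account of nested differentiation. For elementary primitives, what it must be replaced by is a bound on recursion depth that holds uniformly near the point of differentiation. The ideal semantics expresses exactly that requirement.

We have proved no complexity bound. A derivative that meets no relevant tie needs one run and one reverse sweep. A singular derivative needs $2p$ further runs, and the algorithms of Section 4 may be expensive. Our results also depend on exact comparisons, and say nothing about floating-point arithmetic.

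The restriction on chain members has a purpose: with unrestricted sine as a primitive, $\sin(1/t_1)$ violates (T1). It would be useful to identify further effectively tame signatures, for instance one containing the unrestricted error function. Other natural problems are a construct that tests Fréchet differentiability, and extensions to recursive types and effects.
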